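\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pair}{\mathrm{pair}}
\newcommand{\dTV}{d_{\mathrm{TV}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{#1}\ }

\title{Few-copy quantum learning at every precision:\\ Universality of conjugate pairs near a reference state}
\author{Claude}
\date{Autonomous unpublished manuscript}

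\begin{document}
\maketitle

\begin{abstract}
We study adaptive protocols that measure $c$ copies of an unknown state $\rho$ at a time, with no restriction on the target precision. We assume that $\rho$ has R\'enyi-2 divergence at most $\ln K$ from an arbitrary known reference state. The value $K=2$ already covers the local regions used in high-precision shadow tomography and the standard hard instances for Pauli and Weyl observables.

Our first result is that one copy of $\rho$ and one copy of its complex conjugate $\bar\rho$ are universal. Any estimation task that can be solved from $N$ copies by $c$-copy measurements can be solved, with three times the error, from $O(K^{4c}N^{10})$ copies by measurements on $\rho\otimes\bar\rho$. For real states and bounded $K$, every constant level of the replica hierarchy therefore collapses to the second.

Our second result characterizes few-copy shadow tomography instance by instance. For any $m$ observables, any precision and any $c$, the sample complexity is polynomially equivalent to a one-round many-versus-one distinguishing bound, up to a factor $\poly(K)\log(2m)$ and a constant factor in the precision. Neither result depends on the dimension.

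Finally, we show that an overhead $K^{\Theta(c)}$ is necessary in the first result. The same example shows that, for unrestricted states, the hierarchy for shadow tomography is strict at every level, even when conjugate copies are available.
\end{abstract}

\tableofcontents

\section{Introduction}

Measuring a few copies of a quantum state jointly is one of the simplest uses of a quantum memory. For a given task, such as shadow tomography~\cite{aaronson} of a given set of observables, one would like to know how many samples this saves.

At very high precision the answer comes from metrology. Chen, Gong and Zhou~\cite{cgz} showed that, below an instance-dependent threshold on the error, single-copy shadow tomography is governed by the inverse Fisher information, and $c$-copy measurements save at most a factor $O(c)$. The reason is that a $c$-copy measurement acts like a single-copy measurement to first order in the deviation from a reference state.

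Above the threshold, higher-order terms can dominate and the savings can be exponential. Two copies suffice for all Pauli observables~\cite{hkp,cgy,kgkb}. Weyl observables on qutrits require three, and larger local dimensions give an infinite hierarchy~\cite{noller}. Displacement operators become easy given a conjugate copy~\cite{kwm}. All these protocols rest on exact commutation relations, and they say little about a general task. This leaves the following question.
\begin{center}
\emph{What governs few-copy learning when the Fisher information no longer does?}
\end{center}

We answer it, up to polynomial factors, for states within bounded divergence of a known reference. All higher-order terms of a $c$-copy measurement are controlled by one measurement on $\rho\otimes\bar\rho$, where the bar denotes entrywise complex conjugation. This leads to a simulation of arbitrary adaptive protocols by conjugate pairs. We also show, with or without conjugate copies, that many-versus-one distinguishing determines the cost of shadow tomography at every precision and every batch size.

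\section{Results}

\subsection{Three problems: estimation, shadow tomography and distinguishing}

Fix a known full-rank state $\sigma$ on $\mathbb{C}^d$ and a number $K>1$. The unknown state belongs to a known subset $\Theta$ of the convex set
\begin{equation}
\cB_K:=\big\{\text{states }\rho:\ \tr(\rho\,\sigma^{-1/2}\rho\,\sigma^{-1/2})\le K\big\}.
\end{equation}
Every state $\rho\preceq K\sigma$ lies in $\cB_K$. In particular, $\cB_2$ contains the region $\{0\preceq\rho\preceq2\sigma\}$ on which the local estimator of~\cite{cgz} operates. For $\sigma=I/d$ the condition reads $\tr\rho^2\le K/d$. Then $\cB_2$ contains all states $(I+A)/d$ with $\|A\|_\infty\le1$, which is the form of the standard hard instances for Pauli and Weyl observables.

A \emph{$c$-slot batch} is a state $\rho^{[c]}=\rho^{(1)}\otimes\cdots\otimes\rho^{(c)}$, where for each slot $j$ it is fixed in advance whether $X^{(j)}$ means $X$ or $\bar X$. A \emph{$c$-slot protocol} applies adaptively chosen POVMs to fresh batches and keeps only classical data between them. Each slot counts as one copy. A \emph{$c$-copy protocol} uses the batch $\rho^{\otimes c}$, and a \emph{pair protocol} uses $\rho\otimes\bar\rho$. Unless stated otherwise, a protocol must succeed with probability at least $0.99$ for every $\rho\in\Theta$.

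\begin{problem}[Estimation]\label{prob:est}
Given a map $g$ from $\Theta$ to a metric space and $\eps\ge0$, output $y$ with $\dist(y,g(\rho))\le\eps$.
\end{problem}

This includes property testing, hypothesis selection and the estimation of nonlinear functionals. It also includes the next problem.

\begin{problem}[Shadow tomography]\label{prob:shadow}
Given Hermitian $O_1,\dots,O_m$ and $\eps>0$, estimate the vector $\theta(\rho):=(\tr(O_i\rho))_{i=1}^m$ to error at most $\eps$ in the $\infty$-norm.
\end{problem}

\begin{problem}[Oblivious many-versus-one distinguishing]\label{prob:dist}
Given $\rho_0\in\Theta$, decide whether the state is $\rho_0$ or an alternative $\rho\in\Theta$ with $\|\theta(\rho)-\theta(\rho_0)\|_\infty\ge\eps$. The alternative is revealed only after all measurements.
\end{problem}

Let $d_M(\omega,\omega')$ be the total variation distance between the outcomes of a POVM $M$ on $\omega$ and on $\omega'$. The one-round advantage in Problem~\ref{prob:dist}, and the associated number of copies, are
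\begin{equation}\label{eq:lambda}
\delta_c(\eps):=\inf_{\rho_0\in\Theta}\ \inf_{\pi}\ \sup_M\ \E_{\rho\sim\pi}\,d_M\big(\rho^{[c]},\rho_0^{[c]}\big),
\qquad \Lambda_c(\eps):=\frac{c}{\delta_c(\eps)}.
\end{equation}
Here $\pi$ ranges over finitely supported distributions on the alternatives. If no $\rho_0$ has an alternative, we put $\Lambda_c(\eps)=0$. The type of batch is implicit in the notation, and $\Lambda_\pair$ refers to $\rho\otimes\bar\rho$.

\subsection{One conjugate pair simulates \texorpdfstring{$c$}{c} copies}

For every $c$-copy POVM $M$, Ref.~\cite{cgz} constructs a single-copy POVM whose Fisher information matrix is at least $c^{-2}$ times that of $M$. Our starting point is a counterpart that holds at finite distance from $\rho_0$.

\begin{theorem}[Reduction of measurements, informal]\label{thm:inf-red}
For every POVM $M$ on a $c$-slot batch and every $\rho_0\in\cB_K$, there is one POVM $G$ such that, for all $\rho\in\cB_K$,
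\begin{equation}\label{eq:tv}
d_M\big(\rho^{[c]},\rho_0^{[c]}\big)^2\le 2c^2K^{c-1}\,d_G(\rho\otimes\bar\rho,\ \rho_0\otimes\bar\rho_0).
\end{equation}
\end{theorem}

A one-round lower bound against conjugate pairs thus lifts to $c$ copies. The reduction also extends to entire adaptive protocols.

\begin{theorem}[Universality of conjugate pairs, informal]\label{thm:inf-sim}
If a $c$-slot protocol solves Problem~\ref{prob:est} to error $\eps$ with $N$ copies, then a pair protocol solves it to error $3\eps$, with probability at least $0.9$, using $O(K^{4c}N^{10})$ copies.
\end{theorem}

The implied constant is absolute. When $K$ is bounded, the overhead is polynomial for all $c=O(\log N)$. For weak signals $\rho=(I+\alpha A)/d$ with $\|A\|_\infty\le1$, we have $K=1+\alpha^2$, and the overhead is polynomial up to $c=O(\alpha^{-2}\log N)$. The conjugate cannot be omitted, because the qutrit instances of~\cite{noller} lie in $\cB_2$ and separate two copies from three. For real states it is free.

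\begin{corollary}[Real states and hidden subgroups]
If all states in $\Theta$ are real, the simulating protocol is an ordinary two-copy protocol. In particular, consider any family of subgroups of order at most $h$ in any finite group. If $c$-register measurements identify the hidden subgroup from $N$ coset states, then two-register measurements do so, with probability at least $0.9$, from $O(h^{4c}N^{10})$ coset states.
\end{corollary}

Indeed, the coset state of a subgroup $H$ in a group of order $d$ is real and has purity $|H|/d$.

\subsection{Shadow tomography for every batch size and precision}

Let $N_c(\eps)$ be the sample complexity of Problem~\ref{prob:shadow} for a given type of $c$-slot batch.

\begin{theorem}[Distinguishing determines shadow tomography, informal]\label{thm:inf-shadow}
For any convex $\Theta\subseteq\cB_K$, any observables, any $c$ and any $\eps>0$,
\begin{equation}
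\Omega\big(\Lambda_c(3\eps)\big)\le N_c(\eps)\le O\big(K^4\,\Lambda_c(\eps/2)^8\log(2m)\big).
\end{equation}
\end{theorem}

Both sides refer to the same batch, so the theorem applies to ordinary $c$-copy protocols without conjugates. There is no factor exponential in $c$, no threshold on $\eps$, and no assumption on the estimator. For $K=\polylog(d)$ and $\log m=\polylog(d)$, any superpolynomial lower bound in the number of qubits can therefore be certified by a one-round many-versus-one argument.

\subsection{Sharpness and a strict hierarchy}

\begin{theorem}[Random projectors, informal]\label{thm:inf-ex}
The factor $K^{4c}$ in Theorem~\ref{thm:inf-sim} is optimal up to the constant in the exponent. Moreover, for every fixed $c\ge2$ there are $\poly(d)$ projectors whose shadow tomography on arbitrary states, at error $1/10$, takes $\polylog(d)$ copies with $c$-copy measurements and $d^{\Omega(1/c)}$ copies with any $(c-1)$-slot protocol.
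\end{theorem}

Together, Theorems~\ref{thm:inf-sim} and~\ref{thm:inf-ex} locate the point where larger batches can give a superpolynomial advantage over conjugate pairs. This happens when the information $c\ln K$ that one batch may carry is much larger than $\log N$.

\section{Technical overview}

\subsection{Entanglement swapping}

The first-order reduction in~\cite{cgz} feeds the unknown state into one slot of $M$ and the reference state into the others. We feed the other slots with half of a \emph{purification} of the reference. A second party holds the other half together with $\bar\rho$, and measures $\bar M$. For every statistic of the outcome, the correlation between the two parties is then a squared norm. By the Cauchy--Schwarz inequality, this norm bounds the response of the statistic for every way of filling the other slots with states from $\cB_K$.

\subsection{From witnesses to protocols}

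A distinguishing statistic depends on the unknown $\rho$, and the map $\rho\mapsto\rho^{[c]}$ is nonlinear. Convex duality therefore does not give a short list of tests. Instead we fix a prior and look for a statistic that depends on $\rho$ only through a variable $Z$ with small mutual information. Such a statistic can be found from data. The pretty good measurement then turns the observed discrepancy into a decrease of the posterior variance, measured in a norm weighted by $\sigma$. This variance is at most $K$, so the process ends after polynomially many stages.

\subsection{Constructing the witnesses}

For Theorem~\ref{thm:inf-sim}, $Z$ consists of several independent transcripts of the given protocol. After conditioning on them, further batches are nearly independent, and a single node of the learning tree supplies the statistic. For Theorem~\ref{thm:inf-shadow}, $Z$ records a badly predicted observable and enough further data to make the conditional batch state nearly a product. The definition of $\delta_c$ then applies to the conditional means.

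\section{Outlook}

We have described few-copy learning near a reference state at every precision. The results have three limitations, each of which suggests a question.

\step{Unrestricted states.} The dependence on $K$ is necessary in Theorem~\ref{thm:inf-sim}. We do not know whether it is necessary in Theorem~\ref{thm:inf-shadow}. Our proof does not cover general pure states efficiently, since two copies of a Haar-random pure state remain far from a product after conditioning on a small amount of information.

\step{Exponents.} Our equivalences are polynomial, and we have not optimized the exponents. Is $N_c$ nearly linear in a Hellinger version of $\Lambda_c$?

\step{Computation.} The protocols use the minimax theorem and are not claimed to run efficiently. It would be useful to know when an efficient $c$-copy protocol yields an efficient pair protocol.

\section{Related works}

\paragraph{Instance-wise shadow tomography.}
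The closest works are~\cite{cgz} and~\cite{cgy}. The first treats arbitrary observables below a precision threshold, and leaves a gap of a factor $c$ for $c$-copy measurements. The second treats Pauli observables at every precision. Its $c$-copy upper bound exceeds a $\chi^2$ distinguishing bound by a factor $2^{O(c)}\log m$ and an additive term $O(\eps^{-4}\log m)$. Both allow arbitrary states, and in their respective regimes they are sharper than our bound for small $c$. To our knowledge, no characterization for general observables and $c\ge2$ was known outside the high-precision regime. When batches of size $\polylog(m)/\eps^2$ are allowed, all bounded observables can be learned with few samples~\cite{jhl,gpstw,li}.

\paragraph{Conjugate states and replica hierarchies.}
King, Wan and McClean~\cite{kwm} proved an exponential advantage of $\rho\otimes\bar\rho$ for displacement operators and asked what other few-copy techniques exist. Conjugate models also appear in metrology~\cite{mm}. Replica hierarchies were studied in~\cite{cchl-h,yld,noller}. N\"oller et al.~\cite{noller} separate $c-1$ from $c$ copies for linear observables whenever $4\nmid c$, and they note that conjugate access shortcuts their tasks. Theorem~\ref{thm:inf-sim} shows that such a shortcut always exists when $K^c$ is small. Our separation covers all $c$ and survives conjugate access, but unlike theirs it concerns sample complexity only. For hidden involutions, lower bounds against two registers~\cite{mr} and many registers~\cite{hmrrs} were proved by representation theory.

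\paragraph{Techniques.}
We use learning trees~\cite{cchl}, entanglement swapping~\cite{zzhe}, and the pretty good measurement~\cite{hw}, which also underlies the shadow tomography protocol of~\cite{gpstw}. Weighted $2$-norm bounds on the trace norm are standard in privacy amplification~\cite{renner}. Conditioning to remove correlations follows~\cite{rt,bh}, and our selection lemma is a standard Gibbs-posterior argument~\cite{catoni,xr}. Building a learner from repeated distinguishing has a classical precedent in Feldman's characterization of statistical query complexity~\cite{feldman}.

\section{Preliminaries}

All POVMs, priors and auxiliary variables in our protocols take finitely many values. We write $\|\cdot\|_p$ for Schatten norms, $D(\cdot\|\cdot)$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information, in nats. A \emph{statistic} of a POVM $M$ is a function $f$ from its outcomes to $[-1,1]$. We put $M[f]:=\sum_xf(x)M_x$. Then $\|M[f]\|_\infty\le1$ and
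\begin{equation}\label{eq:dual}
\max_f\ \tr\big(M[f](\omega-\omega')\big)=2\,d_M(\omega,\omega').
\end{equation}

\subsection{Weighted norms}

For a full-rank state $\omega$ and Hermitian $X,Y$, let $\langle X,Y\rangle_\omega:=\tr(X\omega^{-1/2}Y\omega^{-1/2})$, with norm $\|X\|_\omega$. This real inner product is multiplicative under tensor products. It is unchanged if $X$, $Y$ and $\omega$ are all conjugated. For Hermitian $A$, the Cauchy--Schwarz and H\"older inequalities give
\begin{equation}\label{eq:cs}
|\tr(AX)|\le\|\omega^{1/4}A\,\omega^{1/4}\|_2\,\|X\|_\omega\le\|A\|_\infty\|X\|_\omega,
\qquad\text{hence}\qquad \|X\|_1\le\|X\|_\omega .
\end{equation}
In this notation $\cB_K=\{\rho:\|\rho\|_\sigma^2\le K\}$. The sandwiched R\'enyi divergences increase with their order~\cite{mdsft}, so
\begin{equation}\label{eq:relent}
D(\rho\|\sigma)\le\ln\|\rho\|_\sigma^2\le\ln K\qquad(\rho\in\cB_K).
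\end{equation}
The mean and variance of a prior $\mu$ on $\cB_K$ are
\begin{equation}
\rho_\mu:=\E_{\rho\sim\mu}\,\rho\in\cB_K,\qquad V(\mu):=\E_{\rho\sim\mu}\|\rho-\rho_\mu\|_\sigma^2\le K .
\end{equation}
The posterior mean minimizes the mean squared error. Hence the expected posterior variance is at most $\E\|\tilde\rho-\rho\|_\sigma^2$ for any estimate $\tilde\rho$ computed from the data.

\subsection{Tree representations}

A $c$-slot protocol with $N$ copies is a tree of depth $N/c$ with a POVM $M_u$ at each internal node $u$. Internal randomness is included in the outcomes. For a state $\omega$ on $c$ slots, let $P^\omega$ be the law of the transcript when every round receives $\omega$. We abbreviate $P^{\rho^{[c]}}$ to $P^\rho$.

\begin{lemma}[Two bounds for learning trees]\label{lem:tree}
\leavevmode
\begin{enumerate}
\item[(a)] For a random state $\omega$ and a fixed state $\omega_0$, some internal node $u$ satisfies
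\[
\E\,d_{M_u}(\omega,\omega_0)\ge\frac cN\,\E\,\dTV(P^\omega,P^{\omega_0}).
\]
\item[(b)] Under any prior on $\cB_K$, the transcript $H$ satisfies $I(H;\rho)\le N\ln K$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), couple the two runs optimally at each node. The probability that they first separate at $u$ is at most $P^{\omega_0}(u)\,d_{M_u}(\omega,\omega_0)$. The weights $P^{\omega_0}(u)$ do not depend on $\omega$ and sum to $N/c$, so the claim follows by averaging.

For (b), we have $I(H;\rho)\le\E\,D(P^\rho\|P^\sigma)$. By the chain rule, data processing and~\eqref{eq:relent}, each round contributes at most $c\ln K$.
\end{proof}

\subsection{Tail bounds}

The next two results are needed only in Section~\ref{sec:example}.

\begin{lemma}[Matrix Bernstein inequality {\cite[Theorem 6.1.1]{tropp}}]\label{lem:bern}
Let $Y_i$ be independent centered Hermitian $n\times n$ matrices with $\|Y_i\|_\infty\le1$ and $\|\sum_i\E Y_i^2\|_\infty\le v$. Then $\E\|\sum_iY_i\|_\infty\le\sqrt{2v\ln(2n)}+\frac13\ln(2n)$.
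\end{lemma}

\begin{lemma}[Concentration of Haar measure {\cite[Theorem 5.17]{meckes}}]\label{lem:haar}
Let $\phi$ be a function of independent Haar-random unitaries in $U(d)$ that is $\kappa$-Lipschitz for the $\ell_2$-sum of the Hilbert--Schmidt metrics. Then $\Pr[\phi\ge\E\phi+t]\le\exp(-(d-2)t^2/(24\kappa^2))$ for all $t>0$.
\end{lemma}

\section{Reduction of few-copy measurements to a conjugate pair}

\begin{theorem}[Reduction of measurements]\label{thm:red}
Let $M$ be a POVM on a $c$-slot batch and let $\rho_0\in\cB_K$. There is a POVM $G$, depending only on $M$, $\rho_0$ and $\sigma$, with the following property. For every statistic $f$ of $M$ there is a statistic $\tilde f$ of $G$ such that, for all $\rho\in\cB_K$,
\begin{equation}\label{eq:red}
\tr\big(G[\tilde f]\,(\rho\otimes\bar\rho-\rho_0\otimes\bar\rho_0)\big)\ \ge\ \frac{\big[\tr\big(M[f]\,(\rho^{[c]}-\rho_0^{[c]})\big)\big]^2}{4c^2K^{c-1}} .
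\end{equation}
In particular, \eqref{eq:tv} holds.
\end{theorem}

\begin{proof}
Write $\Delta=\rho-\rho_0$.

\step{Step 1: The measurement.}
For a slot $j$, let $\omega_j=\bigotimes_{l\ne j}\sigma^{(l)}$ and $|\Omega_j\rangle=\sum_k\omega_j^{1/2}|k\rangle\otimes|k\rangle$. For Hermitian $A$ and $B$,
\begin{equation}\label{eq:omega}
\langle\Omega_j|A\otimes\bar B|\Omega_j\rangle=\tr\big(A\,\omega_j^{1/2}B\,\omega_j^{1/2}\big).
\end{equation}
The POVM $G$ is the following experiment with two parties.
\begin{enumerate}
\item Draw a slot $j$ and signs $s,s'\in\{\pm1\}$ uniformly and independently.
\item Give $\rho^{(j)}$ to the first party and $\overline{\rho^{(j)}}$ to the second. This uses one copy each of $\rho$ and $\bar\rho$.
\item If $s=-1$, the first party replaces its copy by $\rho_0^{(j)}$. If $s'=-1$, the second replaces its copy by $\overline{\rho_0^{(j)}}$.
\item Each party puts its copy in slot $j$ and its half of $|\Omega_j\rangle$ in the other slots. The first measures $\{M_x\}$ and the second measures $\{\overline{M_y}\}$.
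\end{enumerate}
The outcome is $(j,s,s',x,y)$. Define $\tilde f:=ss'f(x)f(y)$.

\step{Step 2: The mean of $\tilde f$ is a sum of squares.}
For Hermitian $X$, define a Hermitian operator $\Phi_j(X)$ on the slots other than $j$ by
\[
\tr\big(\Phi_j(X)\,Y\big)=\tr\big(M[f]\,(X^{(j)}\otimes Y)\big)\quad\text{for all }Y,
\]
where $X^{(j)}$ occupies slot $j$. The map $\Phi_j$ is real-linear. If the parties hold $\rho_1^{(j)}$ and $\overline{\rho_2^{(j)}}$, the mean of $f(x)f(y)$ is $\langle\Omega_j|\Phi_j(\rho_1)\otimes\overline{\Phi_j(\rho_2)}|\Omega_j\rangle$. Averaging over $j,s,s'$ and using~\eqref{eq:omega},
\begin{equation}\label{eq:sos}
\tr\big(G[\tilde f]\,(\rho\otimes\bar\rho)\big)=\frac1{4c}\sum_{j=1}^cq_j^2,
\qquad q_j:=\big\|\omega_j^{1/4}\Phi_j(\Delta)\,\omega_j^{1/4}\big\|_2 .
\end{equation}
This vanishes at $\rho=\rho_0$, so it equals the left side of~\eqref{eq:red}.

\step{Step 3: Comparison with $M$.}
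We telescope:
\begin{equation}\label{eq:tele}
\rho^{[c]}-\rho_0^{[c]}=\sum_{j=1}^c\Big(\bigotimes_{l<j}\rho^{(l)}\Big)\otimes\Delta^{(j)}\otimes\Big(\bigotimes_{l>j}\rho_0^{(l)}\Big).
\end{equation}
Let $Y_j$ be the product of the factors other than $\Delta^{(j)}$ in the $j$-th term. Then $\|Y_j\|_{\omega_j}^2\le K^{c-1}$. By~\eqref{eq:cs},
\[
\big[\tr\big(M[f](\rho^{[c]}-\rho_0^{[c]})\big)\big]^2=\Big[\sum_j\tr\big(\Phi_j(\Delta)Y_j\big)\Big]^2\le K^{c-1}\Big(\sum_jq_j\Big)^2\le cK^{c-1}\sum_jq_j^2 .
\]
Together with~\eqref{eq:sos}, this proves~\eqref{eq:red}. Choosing $f$ optimally in~\eqref{eq:dual} gives~\eqref{eq:tv}.
\end{proof}

\begin{corollary}[Lifting of distinguishing bounds]
For every $\Theta\subseteq\cB_K$, every type of $c$-slot batch and every $\eps>0$, we have $\Lambda_\pair(\eps)\le4K^{c-1}\Lambda_c(\eps)^2$.
\end{corollary}

\begin{proof}
Average~\eqref{eq:tv} over $\pi$ and use Jensen's inequality. Optimizing as in~\eqref{eq:lambda} gives $\delta_c^2\le2c^2K^{c-1}\delta_\pair$, and $\Lambda_\pair=2/\delta_\pair$.
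\end{proof}

\section{From witnesses to learning protocols}

In this section we fix an arbitrary type of batch with $b$ slots.

\begin{definition}[Witness]
An \emph{$(L,\gamma)$-witness} for a prior $\mu$ consists of a POVM $M$, a random variable $Z$ jointly distributed with $\rho\sim\mu$, and statistics $f_z$ of $M$, such that
\[
I(Z;\rho)\le L,\qquad \E\,\tr\big(M[f_Z]\,(\rho^{[b]}-\rho_\mu^{[b]})\big)\ge b\gamma .
\]
\end{definition}

The learner knows the joint law of $(\rho,Z)$ but does not observe $Z$.

\subsection{Selecting a statistic from data}

\begin{lemma}[Selection]\label{lem:select}
Take an $(L,\gamma)$-witness with $L>0$, and put $a(\rho,z)=\tr(M[f_z](\rho^{[b]}-\rho_\mu^{[b]}))$. From the outcomes of $M$ on $n$ batches one can sample an index $\hat Z$ with $\E\,a(\rho,\hat Z)\ge b\gamma-\sqrt{2L/n}$.
\end{lemma}

\begin{proof}
We use the Gibbs variational principle, $\ln\E_Pe^{\phi}=\max_Q\{\E_Q\phi-D(Q\|P)\}$, whose maximizer is proportional to $Pe^\phi$. Let $P$ be the law of $Z$ and let $t=\sqrt{2nL}$. Given outcomes $x_1,\dots,x_n$, put
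\[
\hat a(z)=\frac1n\sum_{l=1}^nf_z(x_l)-\tr\big(M[f_z]\rho_\mu^{[b]}\big).
\]
Sample $\hat Z$ from $Q\propto Pe^{t\hat a}$, and let $\Psi=\E_Q\hat a-D(Q\|P)/t$.

Comparing $Q$ with the conditional law $P_{Z|\rho}$ gives $\Psi\ge\E_{P_{Z|\rho}}\hat a-D(P_{Z|\rho}\|P)/t$. Since $\E[\hat a(z)\mid\rho]=a(\rho,z)$, it follows that $\E\Psi\ge b\gamma-L/t$.

The variational principle also gives
\[
\Psi-\E_Q\,a(\rho,\cdot)\le\frac1t\ln\E_{z\sim P}\,e^{t(\hat a(z)-a(\rho,z))}.
\]
By Jensen's inequality and Hoeffding's lemma, the right side has expectation at most $t/(2n)$. Hence $\E\,a(\rho,\hat Z)\ge b\gamma-L/t-t/(2n)$, as claimed.
\end{proof}

\subsection{Variance reduction by the pretty good measurement}

The next lemma turns a discrepancy between batch states into progress on the single-copy state. It weights the additional slots by their own average state, which avoids any loss exponential in $b$.

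\begin{lemma}[Variance reduction]\label{lem:pgm}
Let $\nu$ be a prior and $\rho_0$ any state. Put
\[
v=\E_\nu\|\rho-\rho_0\|_\sigma^2,\qquad\beta=\frac1b\big\|\E_\nu\,\rho^{[b]}-\rho_0^{[b]}\big\|_1 .
\]
From $n$ batches one can compute $\tilde\rho$ with $\E\|\tilde\rho-\rho\|_\sigma^2\le v-\beta^2+v/n$.
\end{lemma}

\begin{proof}
Write $\Delta_\rho=\rho-\rho_0$. By~\eqref{eq:tele}, there is a slot $j$ such that $\|\E_\nu[\tau_\rho\otimes\Delta_\rho^{(j)}]\|_1\ge\beta$, where $\tau_\rho=\bigotimes_{l<j}\rho^{(l)}$. For $j=1$, $\tau_\rho$ is the scalar $1$. Let $\tau=\E_\nu\tau_\rho$ and restrict to its support. Applying~\eqref{eq:cs} with the weight $\tau\otimes\sigma^{(j)}$ gives
\begin{equation}\label{eq:gram}
\beta^2\le\sum_{\rho,\rho'}\nu(\rho)\nu(\rho')\,\langle\tau_\rho,\tau_{\rho'}\rangle_\tau\,\langle\Delta_\rho,\Delta_{\rho'}\rangle_\sigma .
\end{equation}

Measure the first $j-1$ slots with the POVM $\{\nu(\rho')\,\tau^{-1/2}\tau_{\rho'}\tau^{-1/2}\}_{\rho'}$. On input $\rho$ it returns the label $\rho'$ with probability $\nu(\rho')\langle\tau_\rho,\tau_{\rho'}\rangle_\tau$. Let $R$ be the associated Markov operator on $L^2(\nu)$. Its kernel is a Gram matrix, so $R$ is self-adjoint and positive semidefinite, and $\nu$ is stationary. As $R$ is Markov, $0\preceq R\preceq1$. We let $R$ act on matrix-valued functions coordinatewise in an orthonormal basis for $\langle\cdot,\cdot\rangle_\sigma$. Then~\eqref{eq:gram} says that $\beta^2\le\E_\nu\langle\Delta,R\Delta\rangle_\sigma$.

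Let $\tilde\rho$ be the average of the $n$ returned labels. Given $\rho$, the mean of $\tilde\rho-\rho_0$ is $(R\Delta)_\rho$. By stationarity, its conditional variance is at most $v/n$ on average. Since $(1-R)^2\preceq1-R$,
\[
\E\|\tilde\rho-\rho\|_\sigma^2\le\E_\nu\|(1-R)\Delta\|_\sigma^2+\frac vn\le v-\E_\nu\langle\Delta,R\Delta\rangle_\sigma+\frac vn\le v-\beta^2+\frac vn .\qedhere
\]
\end{proof}

\subsection{Algorithm and sample complexity}

\begin{theorem}[Witnesses imply learning]\label{thm:master}
Let $\Theta'\subseteq\cB_K$ be finite, and let $\ell(\rho,\hat\rho)\in[0,1]$ be a loss defined for $\rho\in\Theta'$ and all states $\hat\rho$. Let $L\ge1$, $0<\gamma\le1$ and $\eta\ge0$. Suppose that every prior $\mu$ on $\Theta'$ with $\E_\mu\ell(\rho,\rho_\mu)>\eta$ has an $(L,\gamma)$-witness. Then some $b$-slot protocol outputs a state $\hat\rho$ with $\E\,\ell(\rho,\hat\rho)\le\eta+0.002$ for every $\rho\in\Theta'$. Its number of copies depends only on $b,K,L,\gamma$, and is
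\begin{equation}\label{eq:count}
O\Big(\frac{K}{\gamma^4}\Big(\frac Lb+bK\Big)\Big).
\end{equation}
\end{theorem}

\begin{proof}
Call a prior $\mu$ \emph{active} if $\E_\mu\ell(\rho,\rho_\mu)>\eta$.

\step{Step 1: One stage.}
For an active $\mu$, apply Lemma~\ref{lem:select} with $n_1=\lceil8L/(b\gamma)^2\rceil$ batches. Let $\nu$ be the posterior given the outcomes and $\hat Z$. Define $v_\nu$ and $\beta_\nu$ as in Lemma~\ref{lem:pgm}, with $\rho_0=\rho_\mu$. Since $\|M[f_{\hat Z}]\|_\infty\le1$,
\[
b\,\E\beta_\nu\ge\E\,a(\rho,\hat Z)\ge b\gamma/2,\qquad\text{and}\qquad\E v_\nu=V(\mu)\le K.
\]
Now apply Lemma~\ref{lem:pgm} with $n_2=\lceil8K/\gamma^2\rceil$ batches. The resulting posterior $\mu'$ satisfies
\[
\E V(\mu')\le V(\mu)-\frac{\gamma^2}4+\frac K{n_2}\le V(\mu)-\frac{\gamma^2}8 .
\]

\step{Step 2: Iteration.}
Start from any prior $\mu_0$. Run a stage whenever the current posterior $\mu_t$ is active, and otherwise put $\mu_{t+1}=\mu_t$. Then
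\[
\E V(\mu_{t+1})\le\E V(\mu_t)-\frac{\gamma^2}8\Pr[\mu_t\text{ is active}].
\]
The probability of being active does not increase with $t$. After $S=\lceil8000K/\gamma^2\rceil$ stages it is therefore at most $0.001$. Outputting $\rho_{\mu_S}$ gives expected loss at most $\eta+0.001$ under $\mu_0$. The protocol uses at most $bS(n_1+n_2)$ copies, which is~\eqref{eq:count}.

\step{Step 3: Removing the prior.}
Protocols with this number of copies can be mixed, so their vectors of expected losses form a convex subset of $\mathbb{R}^{\Theta'}$. Suppose that it misses the open orthant where all coordinates are below $\eta+0.002$. A separating hyperplane then gives a prior under which every protocol has expected loss at least $\eta+0.002$. This contradicts Step~2.
\end{proof}

\section{Simulation of few-copy protocols by conjugate pairs}

\begin{theorem}[Universality of conjugate pairs]\label{thm:sim}
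Let $\Theta\subseteq\cB_K$ and $g$ be arbitrary. Suppose that a $c$-slot protocol $\cA$ solves Problem~\ref{prob:est} to error $\eps$ with $N\ge c$ copies and success probability at least $0.99$. Then a pair protocol solves it to error $3\eps$ with $O(K^{4c}N^{10})$ copies and success probability at least $0.9$.
\end{theorem}

\begin{proof}
Let $y(H)$ be the output of $\cA$ on the transcript $H$. We use the loss
\[
\ell(\rho,\hat\rho)=\Pr\big[\dist(y(H),y(H'))>2\eps\big],\qquad H\sim P^\rho,\ H'\sim P^{\hat\rho}\text{ independent}.
\]
Let $\mu$ be a prior on $\Theta$ with $\E_\mu\ell(\rho,\rho_\mu)>0.05$. We construct a witness for the batch $\rho\otimes\bar\rho$.

\step{Step 1: Conditioning on earlier runs.}
Given $\rho\sim\mu$, let $H_1,H_2,\dots$ be independent transcripts of $\cA$, and put $Z_k=(H_1,\dots,H_k)$. For any random variable $W$, define
\[
\omega_W=\E[\rho^{[c]}\mid W],\qquad e(W)=\E\,D(\omega_W\|\sigma^{[c]}).
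\]
By convexity and~\eqref{eq:relent}, $0\le e(W)\le c\ln K$. If $W$ is a function of $W'$, then $\E[\omega_{W'}\mid W]=\omega_W$, and hence
\begin{equation}\label{eq:incr}
e(W')-e(W)=\E\,D(\omega_{W'}\|\omega_W)\ge0.
\end{equation}
Let $J=\lceil5000N\ln K\rceil$. Some $k\in\{1,\dots,J\}$ has $e(Z_{k+1})-e(Z_k)\le c\ln K/J$. Put $Z=Z_k$ and $H=H_{k+1}$. By Lemma~\ref{lem:tree}(b),
\[
I(Z;\rho)\le L:=1+JN\ln K=O(KN^2).
\]
Given $Z$ and the prefix $H_{<t}$, the $t$-th outcome is distributed as the outcome of $M_{H_{<t}}$ on $\omega_{Z,H_{<t}}$. The chain rule, data processing and~\eqref{eq:incr} give
\[
\E\,D\big(P_{H|Z}\,\big\|\,P^{\omega_Z}\big)\le\sum_{t=1}^{N/c}\big(e(Z,H_{<t})-e(Z)\big)\le\frac{N\ln K}J\le\frac1{5000}.
\]
By Pinsker's and Jensen's inequalities,
\begin{equation}\label{eq:indep}
\E\,\dTV(P_{H|Z},P^{\omega_Z})\le0.01 .
\end{equation}

\step{Step 2: Finding an informative node.}
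The set of transcripts $E_Z=\{h:\dist(y(H_1),y(h))>2\eps\}$ is determined by $Z$. Correctness of $\cA$ gives $\E\,P_{H|Z}(E_Z)\le0.02$. The assumption on $\mu$ gives $\E\,P^{\rho_\mu}(E_Z)>0.05$. With~\eqref{eq:indep}, we obtain $\E\,\dTV(P^{\omega_Z},P^{\rho_\mu})\ge0.02$. Lemma~\ref{lem:tree}(a) and~\eqref{eq:dual} now give a single POVM $M$ and statistics $f_z$ with
\[
\E\,\tr\big(M[f_Z](\rho^{[c]}-\rho_\mu^{[c]})\big)=\E\,\tr\big(M[f_Z](\omega_Z-\rho_\mu^{[c]})\big)\ge\frac{c}{25N}.
\]

\step{Step 3: Passing to a pair.}
Apply Theorem~\ref{thm:red} with $\rho_0=\rho_\mu$. By Jensen's inequality,
\[
\E\,\tr\big(G[\tilde f_Z](\rho\otimes\bar\rho-\rho_\mu\otimes\bar\rho_\mu)\big)\ge\frac1{2500N^2K^{c-1}}=:2\gamma .
\]
This is an $(L,\gamma)$-witness with $b=2$. The number of copies in Theorem~\ref{thm:master} is therefore
\[
N'=O\big(K\cdot N^8K^{4c-4}\cdot KN^2\big)=O(K^{4c}N^{10}).
\]

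\step{Step 4: The final estimate.}
Choose a finite $\Theta'\subseteq\Theta$ such that every state of $\Theta$ is within trace distance $0.001/(N+N')$ of a state of $\Theta'$. Run the protocol of Theorem~\ref{thm:master} for $\Theta'$ with $\eta=0.05$. Replacing $\rho$ by its neighbor changes the joint law of $\hat\rho$ and an independent transcript of $\cA$ by at most $0.001$. Thus $\E\,\ell(\rho,\hat\rho)\le0.053$ for every $\rho\in\Theta$.

Finally, sample $H'\sim P^{\hat\rho}$ classically and output $y(H')$. By the triangle inequality, $\dist(y(H'),g(\rho))>3\eps$ has probability at most $0.053+0.01<0.1$.
\end{proof}

The two unknown copies never interact in this protocol. The POVM $G$ consists of separate measurements assisted by shared entanglement, and for $b=2$ the POVM of Lemma~\ref{lem:pgm} acts on at most one copy.

\section{Shadow tomography from many-versus-one distinguishing}

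\begin{theorem}[Instance-wise bounds for all $c$ and $\eps$]\label{thm:shadow}
Let $\Theta\subseteq\cB_K$ be convex. For any observables $O_1,\dots,O_m$, any type of $c$-slot batch and any $\eps>0$,
\[
0.98\,\Lambda_c(3\eps)\le N_c(\eps)\le O\big(K^4\Lambda^8+K\Lambda^4\log(2m)\big),\qquad\Lambda:=\Lambda_c(\eps/2).
\]
\end{theorem}

\begin{proof}
For the lower bound, take a successful protocol with $N$ copies. Whenever $\|\theta(\rho)-\theta(\rho_0)\|_\infty\ge3\eps$, the two states have disjoint sets of correct outputs, so $\dTV(P^\rho,P^{\rho_0})\ge0.98$. Lemma~\ref{lem:tree}(a) then gives $\delta_c(3\eps)\ge0.98\,c/N$.

For the upper bound, if $\Lambda=0$ we output $\theta(\rho_0)$ for any $\rho_0\in\Theta$. Otherwise write $\delta=\delta_c(\eps/2)\le1$, so that $\Lambda\ge c$. Put
\[
\gamma=\frac1{400\Lambda},\qquad\ell(\rho,\hat\rho)=\mathbf 1\big[\|\theta(\rho)-\theta(\hat\rho)\|_\infty\ge\eps/2\big].
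\]
Let $\mu$ be a prior on $\Theta$ with $\E_\mu\ell(\rho,\rho_\mu)>0.005$. We construct a witness with $b=c$.

\step{Step 1: Recording a badly predicted observable.}
If $\ell(\rho,\rho_\mu)=1$, let $Z_0$ be the first pair $(i,s)\in\{1,\dots,m\}\times\{\pm1\}$ such that
\begin{equation}\label{eq:viol}
s\,\tr\big(O_i(\rho-\rho_\mu)\big)\ge\eps/2 .
\end{equation}
Otherwise let $Z_0=\bot$. Then $\Pr[Z_0\ne\bot]>0.005$ and $I(Z_0;\rho)\le\ln(2m+1)$.

\step{Step 2: Making the conditional batch state nearly a product.}
Let $J=\lceil2K/\gamma^2\rceil$. Given $Z_t$, let $\nu_t$ be the conditional law of $\rho$. Run the measurement of Lemma~\ref{lem:pgm} with $\nu=\nu_t$, $\rho_0=\rho_{\nu_t}$ and $n=J$, and append its outcomes to $Z_t$ to form $Z_{t+1}$. This experiment only defines a joint law; the learner does not perform it.

With $\beta_t=\frac1c\|\E_{\nu_t}\rho^{[c]}-\rho_{\nu_t}^{[c]}\|_1$, the lemma gives
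\[
\E V(\nu_{t+1})\le\E V(\nu_t)-(\E\beta_t)^2+\gamma^2/2 .
\]
If $\E\beta_t>\gamma$ for all $t<J$, then $\E V(\nu_J)<K-J\gamma^2/2\le0$, which is impossible. Choose $t<J$ with $\E\beta_t\le\gamma$, and put $Z=Z_t$ and $\rho_Z=\E[\rho\mid Z]$. Then
\begin{equation}\label{eq:prod}
\E\,\big\|\E[\rho^{[c]}\mid Z]-\rho_Z^{[c]}\big\|_1\le c\gamma=\delta/400 .
\end{equation}
Given $Z_0$, the rest of $Z$ is the transcript of a protocol with at most $cJ^2$ copies. By Lemma~\ref{lem:tree}(b),
\[
I(Z;\rho)\le L:=\ln(2m+1)+cJ^2\ln K .
\]

\step{Step 3: Distinguishing the conditional means.}
By convexity, $\rho_\mu$ and $\rho_Z$ belong to $\Theta$. Inequality~\eqref{eq:viol} is linear in $\rho$, so $\rho_Z$ satisfies it whenever $Z_0=(i,s)$. The law $\pi$ of $\rho_Z$ given $Z_0\neq\bot$ is therefore admissible in~\eqref{eq:lambda}, with $\rho_0=\rho_\mu$ and precision $\eps/2$.

Choose $M$ whose average advantage under $\pi$ is at least $\delta/2$. Let $f_z=0$ if $Z_0=\bot$, and otherwise let $f_z$ be optimal in~\eqref{eq:dual} for $\rho_z^{[c]}$ and $\rho_\mu^{[c]}$. Then $\E\,\tr(M[f_Z](\rho_Z^{[c]}-\rho_\mu^{[c]}))\ge\delta/200$. Combining this with~\eqref{eq:prod},
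\[
\E\,\tr\big(M[f_Z](\rho^{[c]}-\rho_\mu^{[c]})\big)\ge\delta/400=c\gamma .
\]
We have obtained an $(L,\gamma)$-witness.

\step{Step 4: The protocol.}
Since $L/c=O(\log(2m)+K^3\Lambda^4)$ and $c\le\Lambda$, the count~\eqref{eq:count} is $N'=O(K^4\Lambda^8+K\Lambda^4\log(2m))$. Choose a finite $\Theta'\subseteq\Theta$ such that each $\rho\in\Theta$ has a neighbor $\rho'\in\Theta'$ within trace distance $0.001/N'$ and with $\|\theta(\rho)-\theta(\rho')\|_\infty\le\eps/2$. Apply Theorem~\ref{thm:master} with $\eta=0.005$ and output $\theta(\hat\rho)$. For every $\rho\in\Theta$, the error exceeds $\eps$ with probability at most $0.007+0.001<0.01$.
\end{proof}

\section{Example: Random projectors}\label{sec:example}

We now show what changes when a batch can carry many bits of information.

\begin{theorem}[A strict hierarchy that survives conjugate access]\label{thm:ex}
There is an absolute integer constant $C$ with the following property. Let $c,D\ge2$ be integers, and put $m=D^c$, $d=Cm^5$ and $r=d/D$. There are rank-$r$ projectors $\Pi_1,\dots,\Pi_m$ on $\mathbb{C}^d$, with associated states $\rho_i=\Pi_i/r$, such that:
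\begin{enumerate}
\item[(i)] For $0<\eps<1$, a $c$-copy protocol estimates all $\tr(\Pi_i\rho)$ to error $\eps$, for an arbitrary state $\rho$, using $\eps^{-c-2}\polylog(d)$ copies. A $c$-copy protocol identifies $i$ from $\polylog(d)$ copies of $\rho_i$.
\item[(ii)] For $k<c$, any $k$-slot protocol that identifies $i$ with probability at least $0.9$ needs $\Omega(D^{(c-k)/2}/\log^2d)$ copies. The same bound holds for estimating all $\tr(\Pi_i\rho)$ to error $1/10$.
\end{enumerate}
All implied constants are absolute.
\end{theorem}

\begin{proof}
Let $\Pi_i=U_i\Pi U_i^\dagger$, where $\Pi$ has rank $r$ and the $U_i$ are independent Haar-random unitaries. Put $\lambda=c\ln d=O(\log^2d)$.

\step{Step 1: Overlaps and the average batch.}
The variable $w=\tr(\Pi_1\Pi_2)/d\in[0,1]$ has mean $D^{-2}$ and is $(2/\sqrt d)$-Lipschitz. By Lemma~\ref{lem:haar}, $\E|w-D^{-2}|=O(1/d)$. For large $C$, the same lemma and a union bound show that, with probability at least $0.9$,
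\begin{equation}\label{eq:overlap}
\tr(\Pi_j\rho_i)\le3/4\qquad\text{for all }i\ne j.
\end{equation}

Fix a type of batch with $1\le k\le c$ slots. Let $X_i=\Pi_i^{[k]}$ and $A=\E X_i$. Then
\[
d^{-k}\tr\big[(A-D^{-k}I)^2\big]=\E w^k-D^{-2k}=O(k/d).
\]
Let $W$ project onto the eigenspaces of $A$ with eigenvalue at most $2D^{-k}$. The last display gives $\tr(I-W)=O(kD^{2k}d^{k-1})$. Every state $\tau\preceq I/r^k$ therefore has $\tr((I-W)\tau)=O(kD^{3k}/d)=O(1/m)$. By the gentle measurement bound $\|\tau-W\tau W\|_1\le2\sqrt{\tr((I-W)\tau)}$,
\begin{equation}\label{eq:gentle}
\|\tau-W\tau W\|_1=O(m^{-1/2}).
\end{equation}

If no slot is conjugated, then $W=I$. Indeed, by Schur--Weyl duality and the hook-content formula, each eigenvalue of $A$ is a product of $k$ ratios $(r+t)/(d+t)$ with $|t|<k$. It is thus at most $D^{-k}(1+k/r)^k\le2D^{-k}$.

\step{Step 2: A bound for all sign patterns.}
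Let $Y_i=W(X_i-A)W$. These matrices are independent and centered, with $\|Y_i\|_\infty\le1$ and $\E Y_i^2\preceq WAW\preceq2D^{-k}I$. For fixed $s\in\{\pm1\}^m$, Lemma~\ref{lem:bern} gives $\E\|\sum_is_iY_i\|_\infty=O(\lambda D^{(c-k)/2})$.

This norm is a $(2k\sqrt m)$-Lipschitz function of the unitaries. By Lemma~\ref{lem:haar}, it exceeds its mean by $1$ with probability $\exp(-\Omega(Cm^2))$. There are $2^m$ sign patterns and fewer than $2^{c+1}$ types of batch. For large $C$, we can therefore fix projectors that satisfy~\eqref{eq:overlap} and, for every type with $k\le c$ slots,
\begin{equation}\label{eq:signs}
\max_{s\in\{\pm1\}^m}\Big\|\sum_is_iY_i\Big\|_\infty=O\big(\lambda D^{(c-k)/2}\big).
\end{equation}

\step{Step 3: The upper bounds.}
Apply~\eqref{eq:signs} to the batch $\rho^{\otimes c}$. Here $W=I$ and $mA\preceq2I$, so $\sum_i\Pi_i^{\otimes c}\preceq BI$ for some $B=O(\lambda)$. Complete $\{\Pi_i^{\otimes c}/B\}_i$ to a POVM. It returns $i$ with probability $\tr(\Pi_i\rho)^c/B$.

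Repeat it $\lceil B\eps^{-c}\ln(200m)\rceil$ times. With probability at least $0.995$, every $i$ with $\tr(\Pi_i\rho)\ge\eps$ appears. Estimate each observable that appeared by $O(\eps^{-2}\log m)$ direct measurements, and output zero for all others. Since $c\le\log_2d$, this uses $\eps^{-c-2}\polylog(d)$ copies.

If $\rho=\rho_i$, the label $i$ has probability $1/B$, so $O(B)$ repetitions suffice to see it. By~\eqref{eq:overlap}, estimating the listed observables to error $1/10$ identifies $i$. This proves (i).

\step{Step 4: The lower bound.}
For any POVM $M$ on $k$ slots, choosing the signs separately for each outcome gives
\[
\frac1{mr^k}\sum_x\sum_i|\tr(M_xY_i)|\le\frac1{mr^k}\sum_x\tr(M_x)\,\max_s\Big\|\sum_is_iY_i\Big\|_\infty=O\big(\lambda D^{(k-c)/2}\big).
\]
Let $\Sigma=A/r^k$. Applying~\eqref{eq:gentle} to $\rho_i^{[k]}$ and to $\Sigma$, we get
\[
\frac1m\sum_id_M\big(\rho_i^{[k]},\Sigma\big)=O\big(\lambda D^{(k-c)/2}\big).
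\]
A protocol that is fed $\Sigma$ guesses a uniform index $i$ with probability at most $1/m\le1/4$. Success probability $0.9$ thus requires $\E_i\,\dTV(P^{\rho_i},P^\Sigma)\ge0.65$. Lemma~\ref{lem:tree}(a) gives $N=\Omega(D^{(c-k)/2}/\lambda)$. By~\eqref{eq:overlap}, shadow tomography to error $1/10$ identifies $i$, so the bound applies to it too.
\end{proof}

Fixing $c$, taking $k=c-1$ and letting $D$ grow gives the hierarchy in Theorem~\ref{thm:inf-ex}. It remains to prove the claim about the overhead.

\begin{corollary}[The exponential overhead is necessary]
For every $K>1$ and arbitrarily large $c$, there is an identification task in $\cB_K$ that a $c$-copy protocol solves with $\poly(c\log(2K))$ copies, while pair protocols need $K^{\Omega(c)}$ copies. The constant in the exponent is absolute.
\end{corollary}

\begin{proof}
Take $\sigma=I/d$, so that $\|\rho_i\|_\sigma^2=D$. For $K\ge2$, apply Theorem~\ref{thm:ex} with $D=\lfloor K\rfloor$ and $k=2$, noting that $\log d=O(c\log D)$.

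For $K=1+\alpha^2$ with $0<\alpha<1$, take the construction with $D=2$ and $m=2^{c_0}$ for large $c_0$. Replace $\rho_i$ by $(1-\alpha)I/d+\alpha\rho_i\in\cB_K$. This replacement is a quantum channel, so pair protocols still need $2^{\Omega(c_0)}$ copies. By~\eqref{eq:overlap}, the new states have pairwise trace distance at least $\alpha/4$. Any $m$ states with pairwise trace distance at least $t$ can be identified by one measurement on $O(t^{-2}\log m)$ copies~\cite{harrow-winter}. Thus a single batch of size $c=\Theta(c_0/\alpha^2)$ suffices, and $2^{\Omega(c_0)}=K^{\Omega(c)}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{aaronson} S.~Aaronson. Shadow tomography of quantum states. In \emph{STOC}, 2018.

\bibitem{cgz} Senrui Chen, W.~Gong, and S.~Zhou. Instance-optimal high-precision shadow tomography with few-copy measurements: A metrological approach. arXiv:2602.04952, 2026.

\bibitem{hkp} H.-Y. Huang, R.~Kueng, and J.~Preskill. Information-theoretic bounds on quantum advantage in machine learning. \emph{Phys. Rev. Lett.}, 126:190505, 2021.

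\bibitem{cgy} Sitan Chen, W.~Gong, and Q.~Ye. Optimal tradeoffs for estimating Pauli observables. In \emph{FOCS}, 2024. arXiv:2404.19105.

\bibitem{kgkb} R.~King, D.~Gosset, R.~Kothari, and R.~Babbush. Triply efficient shadow tomography. arXiv:2404.19211, 2024.

\bibitem{noller} J.~N\"oller, V.~T. Tran, M.~Gachechiladze, and R.~Kueng. An infinite hierarchy of multi-copy quantum learning tasks. arXiv:2510.08070, 2025.

\bibitem{kwm} R.~King, K.~Wan, and J.~R. McClean. Exponential learning advantages with conjugate states and minimal quantum memory. arXiv:2403.03469, 2024.

\bibitem{jhl} F.~G. Jeronimo, Q.~Huang, and L.~Liu. Dimension-free polylogarithmic quantum shadow tomography. arXiv:2608.06345, 2026.

\bibitem{gpstw} S.~Grewal, A.~Pelecanos, J.~Spilecki, E.~Tang, and J.~Wright. Pretty good shadow tomography. arXiv:2610.06781, 2026.

\bibitem{li} D.~Li. The one and the many: Polynomial-time shadow tomography. arXiv:2612.32995, 2026.

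\bibitem{mm} J.~Miyazaki and K.~Matsumoto. Imaginarity-free quantum multiparameter estimation. \emph{Quantum}, 6:665, 2022.

\bibitem{cchl-h} Sitan Chen, J.~Cotler, H.-Y. Huang, and J.~Li. A hierarchy for replica quantum advantage. arXiv:2111.05874, 2021.

\bibitem{yld} Q.~Ye, Z.~Liu, and D.-L. Deng. Exponential advantage from one more replica in estimating nonlinear properties of quantum states. arXiv:2509.24000, 2025.

\bibitem{mr} C.~Moore and A.~Russell. The symmetric group defies strong Fourier sampling: Part II. arXiv:quant-ph/0501066, 2005.

\bibitem{hmrrs} S.~Hallgren, C.~Moore, M.~R\"otteler, A.~Russell, and P.~Sen. Limitations of quantum coset states for graph isomorphism. \emph{J. ACM}, 57(6), 2010.

\bibitem{cchl} Sitan Chen, J.~Cotler, H.-Y. Huang, and J.~Li. Exponential separations between learning with and without quantum memory. In \emph{FOCS}, 2021.

\bibitem{zzhe} M.~\.Zukowski, A.~Zeilinger, M.~A. Horne, and A.~K. Ekert. ``Event-ready-detectors'' Bell experiment via entanglement swapping. \emph{Phys. Rev. Lett.}, 71:4287, 1993.

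\bibitem{hw} P.~Hausladen and W.~K. Wootters. A `pretty good' measurement for distinguishing quantum states. \emph{J. Mod. Opt.}, 41:2385--2390, 1994.

\bibitem{renner} R.~Renner. \emph{Security of Quantum Key Distribution}. PhD thesis, ETH Z\"urich, 2005.

\bibitem{rt} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012.

\bibitem{bh} F.~G.~S.~L. Brand\~ao and A.~W. Harrow. Quantum de Finetti theorems under local measurements with applications. In \emph{STOC}, 2013.

\bibitem{catoni} O.~Catoni. \emph{PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning}. IMS, 2007.

\bibitem{xr} A.~Xu and M.~Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. In \emph{NeurIPS}, 2017.

\bibitem{feldman} V.~Feldman. A general characterization of the statistical query complexity. In \emph{COLT}, 2017.

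\bibitem{mdsft} M.~M\"uller-Lennert, F.~Dupuis, O.~Szehr, S.~Fehr, and M.~Tomamichel. On quantum R\'enyi entropies: A new generalization and some properties. \emph{J. Math. Phys.}, 54:122203, 2013.

\bibitem{tropp} J.~A. Tropp. An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.}, 8:1--230, 2015.

\bibitem{meckes} E.~S. Meckes. \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press, 2019.

\bibitem{harrow-winter} A.~W. Harrow and A.~Winter. How many copies are needed for state discrimination? \emph{IEEE Trans. Inf. Theory}, 58(1):1--2, 2012.

\end{thebibliography}

\end{document}
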